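# Near-Optimal Algorithms for Binary Matrix Factorization with $\ell_p$ Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In Binary Matrix Factorization (BMF), the input is a binary $m\times n$ matrix $A$. The task is to choose binary $U,V$ of inner dimension $k$ minimizing $\|UV-A\|_p^p$, with the product taken over the integers. Kumar, Panigrahy, Rahimi, and Woodruff obtained a constant-factor approximation in $2^{O(k^{\lceil p/2\rceil+1}\log k)}\mathrm{poly}(mn)$ time.

For every fixed $p\ge1$ and $\epsilon>0$, we obtain a $(1+\epsilon)$-approximation, with no increase in rank, in
$$2^{\tilde O(k^{\max\{2,\,(p+1)/2\}})}\,\mathrm{poly}(mn)$$
time. This lowers the power of $k$ for every $p>2$. We also prove that, under the randomized Exponential Time Hypothesis, any constant-factor approximation needs $2^{\tilde\Omega(k^{(p+1)/2})}$ time. The power of $k$ is therefore optimal for every $p\ge3$.

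## 1. Introduction

Given $A\in\{0,1\}^{m\times n}$ and a rank parameter $k$, the BMF problem asks for factors attaining
$$\mathrm{OPT}=\min_{U\in\{0,1\}^{m\times k},\,V\in\{0,1\}^{k\times n}}\|UV-A\|_p^p,\qquad\text{where } \|B\|_p^p=\sum_{i,j}|B_{i,j}|^p .$$
The case $p=2$ is the squared Frobenius norm. We use the integer product throughout, so deciding whether $\mathrm{OPT}=0$ is the Bipartite Clique Partition problem. Parnas (2026) surveys this and other notions of binary factorization.

Chandran et al. (2016) solve the exact problem in $2^{O(k^2)}\mathrm{poly}(mn)$ time. The approximation schemes of Ban et al. (2019) and Fomin et al. (2018) for binary factors count mismatched entries, and take time doubly exponential in $k$. Schemes for $\ell_p$ error with real factors (Ban et al., 2019; Anderson et al., 2026) do not return binary matrices.

Kumar et al. (2019) gave the first singly exponential approximation, achieving a large constant factor in $2^{O(k^{\lceil p/2\rceil+1}\log k)}\mathrm{poly}(mn)$ time. They noted a $2^{\Omega(k)}$ lower bound under the Exponential Time Hypothesis (ETH), which leaves the polynomial in the exponent undetermined. Velingker et al. (2023) improved the factor to $1+\epsilon$ for $p=2$, in $2^{\tilde O(k^2/\epsilon^4)}\mathrm{poly}(mn)$ time. For other $p$ their algorithm is bicriteria: its factors have inner dimension larger than $k$.

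Both singly exponential algorithms enumerate sketches of an optimal left factor, so their running time is exponential in the length of a sketch. For $p>2$ there is an apparent barrier at $k^{p/2+1}$. That many bits are needed to approximate $\|Ux\|_p$ for all $x$ when $U$ is a general matrix with $k$ columns (Li et al., 2021).

### 1.1. Our contributions

We show that BMF can be solved below this barrier. Let
$$\gamma=\max\{2,(p+1)/2\},\qquad \Lambda=\log_2(k/\epsilon).$$
For every fixed real $p>2$, we give a randomized algorithm that finds $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$ with
$$\|UV-A\|_p^p\le(1+\epsilon)\,\mathrm{OPT}$$
in $2^{O(k^{\gamma}\epsilon^{-2p-1}\Lambda^6)}\mathrm{poly}(mn)$ time (Theorem 10).

We also prove a lower bound (Theorem 13). Under randomized ETH, for every fixed $p\ge1$, no constant-factor approximation runs in $2^{k^{(p+1)/2}/\log^b k}\mathrm{poly}(mn)$ time, where $b$ is a constant depending on $p$. Ignoring logarithms, the powers of $k$ in the exponent compare as follows.

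| | Factor | $2<p<3$ | $p=3$ | $p=4$ | $p=5$ | $p\ge3$ |
|---|---|---|---|---|---|---|
| Kumar et al. (2019) | $O(1)$ | 3 | 3 | 3 | 4 | $\lceil p/2\rceil+1$ |
| Our algorithm | $1+\epsilon$ | 2 | 2 | 2.5 | 3 | $(p+1)/2$ |
| Our lower bound | any constant | $(p+1)/2$ | 2 | 2.5 | 3 | $(p+1)/2$ |

The range $1\le p\le2$ is easier, and follows by combining our first step with known regression coresets (Theorem 5). For the Frobenius norm we get a $(1+\epsilon)$-approximation with exponent $O(k^2\epsilon^{-2}\Lambda)$, improving the $\epsilon^{-4}$ of Velingker et al. (2023). For $p<2$ the exponent is $O(k^2\epsilon^{-2}\Lambda^3)$, and the rank is not increased. We do not prove a matching lower bound for $p<3$.

### 1.2. An interpretation

View $A$ as a bipartite graph. A factorization is a family of $k$ bicliques, and $(UV)_{i,j}$ counts the bicliques containing the pair $(i,j)$. A large $p$ discourages covering any pair many times. In the display application of Kumar et al. (2019), it penalizes badly overexposed pixels. Our results show that, up to logarithms, this stronger penalty can be handled with the same power of $k$ as the Frobenius norm until $p=3$. Beyond that point the power must grow.

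## 2. Technical overview

Let $(U^*,V^*)$ be optimal. Our algorithms follow the guess-a-sketch plan of Kumar et al. (2019).

**Input:** $A\in\{0,1\}^{m\times n}$, a rank $k$, and an accuracy $\epsilon$.
**Output:** binary $U,V$ of inner dimension $k$.

1. Compute a short list $\mathcal L$ of binary row vectors by clustering and sampling the rows of $A$.
2. Enumerate all sketches of a prescribed length. A sketch may refer to members of $\mathcal L$, and it assigns an estimated cost to each of the $2^k$ choices for each column of $V$.
3. For each sketch, form $V$ from the columns of least estimated cost. Find the best $U$ for this $V$, row by row.
4. Return the best pair found.

The main task is to show that a short sketch exists. Suppose for now that the rows $u_i$ of $U^*$ have equal leverage scores, and that a candidate column $v$ has constant average error. To estimate the contribution of the rows with $u_i\cdot v\approx\lambda$, about $k\lambda^{p-2}$ sampled rows suffice, and only $\lambda\lesssim\sqrt k$ matters. Counts of this kind underlie $\ell_p$ row sampling (Bourgain et al., 1989; Cohen & Peng, 2015). Storing the samples in full costs $k^{p/2+1}$ bits.

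Our key observation is that the large samples need not be stored in full. Let $\alpha_\ell$ be the density of column $\ell$ of $U^*$. Everything is nonnegative, so nothing cancels in $\sum_\ell\alpha_\ell v_\ell=O(1)$. Hence $v$ contains only $O(\epsilon\lambda)$ coordinates of density above $1/(\epsilon\lambda)$, and erasing all such coordinates hardly changes an inner product of size $\lambda$. After the erasure, an average row has $O(k/(\epsilon\lambda))$ ones. The cost of this scale falls to about
$$k\lambda^{p-2}\cdot k/\lambda=k^2\lambda^{p-3}\le k^{\gamma}.$$
For general $U^*$, we split the rows into pieces of geometrically increasing size. Each piece has an effective dimension that controls its leverage scores, and these dimensions sum to $\tilde O(k)$.

The lower bound realizes the extreme case $\lambda=\sqrt k$. We use about $k^{p/2}$ rows and columns, each making about $\sqrt k$ binary choices. Unrelated rows and columns have inner product $O(1)$ on average. A pair that disagrees on many shared choices pays about $k^{p/2}$. A routing network groups the constraints of a formula so that disagreements accumulate on few pairs.

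Throughout, constants in $O(\cdot)$ depend only on $p$. We assume that $1/\epsilon$ is a sufficiently large power of two, and prove a ratio of $1+O(\epsilon)$. Rescaling $\epsilon$ gives the stated theorems for all $\epsilon\in(0,1/2]$.

## 3. BMF with Frobenius norm error and with $p<2$

We first construct $\mathcal L$. This step works for every $p\ge1$, and starts from the clustering used by Kumar et al.

**Theorem 1 (Kanungo et al. (2004); Kumar et al. (2019), Section 3)** *In $2^{O(k)}\mathrm{poly}(mn)$ time one can find, with probability $0.99$, a binary matrix $I(A)$ with at most $2^k$ distinct rows such that $\|I(A)-A\|_F^2=O(\|X-A\|_F^2)$ for every $X$ with at most $2^k$ distinct rows.*

Replacing $A$ by $I(A)$ loses a constant factor. We instead replace only the rows very close to their centers, and sample the others by distance. This idea is due to Bhattacharya et al. (2018), and the variance calculation below is that of Inaba et al. (1994).

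**Lemma 2** *In $2^{O(k+\Lambda)}\mathrm{poly}(mn)$ time one can compute a list $\mathcal L\subseteq\{0,1\}^n$ of size $2^{O(k+\Lambda)}$ for which the following holds with probability $0.9$. There are binary matrices $U',A'$ with $m\cdot\mathrm{poly}(k/\epsilon)$ rows such that every row of $A'$ is in $\mathcal L$, and every binary $V$ with*
$$\|U'V-A'\|_p^p\le(1+O(\epsilon))\min_{V'\in\{0,1\}^{k\times n}}\|U'V'-A'\|_p^p\tag{1}$$
*satisfies $\|U^*V-A\|_p^p\le(1+O(\epsilon))\mathrm{OPT}$.*

**Proof:** Let $X^*$ be the entrywise minimum of $U^*V^*$ and $1$. It has at most $2^k$ distinct rows, and $\|X^*-A\|_F^2\le\mathrm{OPT}$. Let $d_i$ be the Hamming distance between the $i$th rows of $A$ and $I(A)$. Then $\Delta=\sum_id_i=O(\mathrm{OPT})$.

Put $\eta=\epsilon2^{-k}k^{-p}$ and $M=\lceil k^{2p}/\epsilon^2\rceil$. The list contains the zero vector and the rows of $I(A)$. If $\Delta>0$, it also contains $\lceil100\cdot2^kM/\eta\rceil$ independent samples from the rows of $A$, where row $i$ has probability $d_i/\Delta$.

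Let $C_u$ be the class of indices at which $U^*$ has row $u$, and let $m_u=|C_u|$. We ignore empty classes. Call $i\in C_u$ *near* if $d_i\le\eta\Delta/m_u$, and *far* otherwise. Form $\bar A$ from $A$ by replacing each near row with the corresponding row of $I(A)$. This changes at most $2^k\eta\Delta$ entries. Writing $f(V)=\|U^*V-A\|_p^p$ and $\bar f(V)=\|U^*V-\bar A\|_p^p$, we get
$$|f(V)-\bar f(V)|\le k^p2^k\eta\Delta=O(\epsilon)\mathrm{OPT}\quad\text{for all binary }V.\tag{2}$$

For the analysis, we extract uniform members of each class from the samples. A trial for $C_u$ consumes one sample $i$. If $i$ is a far member of $C_u$, the trial returns it with probability $\eta\Delta/(m_ud_i)<1$. Each far member is thus returned with probability exactly $\eta/m_u$. We use part of the remaining probability to return each near member with probability $\eta/m_u$ as well.

A trial succeeds with probability $\eta$. It then returns a uniform member of $C_u$ whose row in $\bar A$ belongs to $\mathcal L$. Run trials until every class has $M$ successes. By Markov's inequality, our samples suffice with probability $0.99$. If $\Delta=0$, all rows are near and no samples are needed.

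For each index $i$ returned for $C_u$, put $m_u$ copies of $u$ in $U'$ and $m_u$ copies of row $i$ of $\bar A$ in $A'$. Let $f'(V)=\|U'V-A'\|_p^p/M$. Let $b_u$ be the mean of the rows of $\bar A$ in $C_u$, and let $\hat b_u$ be the mean of the $M$ returned rows. Since $X^*$ is constant on each class,
$$\mathbf E\sum_um_u\|\hat b_u-b_u\|_2^2\le\frac{\|\bar A-X^*\|_F^2}{M}=O(\mathrm{OPT}/M).$$
Also $\mathbf Ef'(V^*)=\bar f(V^*)=O(\mathrm{OPT})$. With probability $0.98$, neither quantity exceeds $100$ times its expectation.

For $a\in\{0,1\}$ and $x\in\{0,\dots,k\}$, we can write $|x-a|^p=x^p+a\phi(x)$ with $|\phi(x)|\le k^p$. Applying $\phi$ entrywise,
$$f'(V)-\bar f(V)=\sum_um_u\langle\hat b_u-b_u,\phi(uV)\rangle.$$
The matrices $U^*V$ and $U^*V^*$ differ in at most $f(V)+\mathrm{OPT}$ entries. By Cauchy–Schwarz,
$$\big|(f'-\bar f)(V)-(f'-\bar f)(V^*)\big|\le O\big(\sqrt{\mathrm{OPT}/M}\big)\cdot2k^p\sqrt{f(V)+\mathrm{OPT}}=O(\epsilon)(f(V)+\mathrm{OPT}).$$
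If (1) holds, then $f'(V)-f'(V^*)\le O(\epsilon)\mathrm{OPT}$. Together with (2), this gives $f(V)-\mathrm{OPT}\le O(\epsilon)(f(V)+\mathrm{OPT})$, which proves the lemma. ■

It remains to enumerate a family of matrices $V$, one of which satisfies (1). For $p\le2$ we can use a known coreset.

**Theorem 3 (Woodruff & Yasuda (2024), Theorem 1.4 and Section 1.1.1)** *Let $1\le p\le2$. Let $U$ have $k$ columns and rows $u_i$, and let $B$ have rows $b_i$. There are weights $w_i\ge0$, at most $s$ of them nonzero, with*
$$\sum_iw_i\|u_iX-b_i\|_p^p=(1\pm\epsilon)\|UX-B\|_p^p\quad\text{for all }X.$$
*Here $s=O(k\epsilon^{-2}\Lambda\log^2(2k))$ for $p<2$. For $p=2$, sampling by leverage scores and residual norms gives $s=O(k\epsilon^{-2}\log(2k))$.*

Apply this to $U',A'$, and let $m'$ be their number of rows. For binary $V$, the loss of a row is either zero or in $[1,nk^p]$. A row of weight above $2m'nk^p$ must always have zero loss, so we discard it. Discarding all weights below $\epsilon/(snk^p)$ changes the sum by at most $\epsilon$, and by nothing when the total loss is zero. Round the other weights to powers of $1+\epsilon$. A binary minimizer of the resulting sum satisfies (1), and can be found column by column.

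Each of the $s$ terms is specified by a vector in $\{0,1\}^k$, a member of $\mathcal L$, and a weight. This gives $2^{O(k+\Lambda)}\ln(3mn)$ choices per term. The logarithm is absorbed by the next fact, which follows from $\ln x=s\ln x^{1/s}\le sx^{1/s}$.

**Fact 4** *For $x,s\ge1$, $(\ln x)^s\le s^sx$.*

There are thus $2^{O(s(k+\Lambda))}mn$ sketches, and we have the following.

**Theorem 5** *For fixed $p\in[1,2]$, a $(1+\epsilon)$-approximation to BMF can be found with probability $0.9$. The time is $2^{O(k^2\epsilon^{-2}\Lambda)}\mathrm{poly}(mn)$ for $p=2$, and $2^{O(k^2\epsilon^{-2}\Lambda^3)}\mathrm{poly}(mn)$ for $p<2$.*

## 4. BMF with $p$-norm error for $p>2$

In this section $U,A$ denote the matrices $U',A'$ of Lemma 2, and $V^*$ is a binary minimizer of $\|UV-A\|_p^p$. We add zero rows to both matrices so that they have $2^{H+1}-1$ rows for some integer $H$. The rows of $U$ are $u_i$, and $\mathrm{avg}$ denotes an average over a set or multiset. We prove that a short sketch exists by a random construction. The algorithm finds it by enumeration.

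We use ordinary leverage score sampling as a safeguard.

**Theorem 6 (see Woodruff (2014); Kumar et al. (2019), Theorem 3)** *For any $U\in\mathbb R^{m\times k}$ and $B\in\mathbb R^{m\times n}$, with rows $u_i$ and $b_i$, there are weights $w_i\ge0$ such that*
$$\sum_iw_i(u_i\cdot z)^2\ge\tfrac12\|Uz\|_2^2\ \text{ for all }z,\qquad\sum_iw_i\|b_i\|_2^2=O(\|B\|_F^2).$$
*Only $O(k\log(2k))$ weights are nonzero, and these are powers of two between $1/\mathrm{poly}(mk)$ and $\mathrm{poly}(mk)$.*

**Splitting the rows.** Put $\beta=k^p/\epsilon$. For each integer $h$, let
$$Z_h=\mathrm{span}_{\mathbb R}\{z\in\mathbb Z^k:\|Uz\|_2^2\le2^{p}\beta\,2^h\}.$$
These subspaces increase with $h$.

**Lemma 7** *The rows can be partitioned into pieces $R_0,\dots,R_H$ with $|R_h|=2^h$ so that the following holds. Let $P_h=R_0\cup\dots\cup R_h$ and $\|z\|_{(h)}^2=2^{-h}\sum_{i\in P_h}(u_i\cdot z)^2$. There are integers $0\le r_h\le2k$ with $\sum_hr_h=O(k\Lambda)$ and*
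$$(u_i\cdot z)^2\le r_h\|z\|_{(h)}^2\qquad\text{for all }i\in R_h,\ z\in Z_h.$$

**Proof:** Let $L=\lceil\log_2(2^{p+2}k\beta)\rceil=O(\Lambda)$ and $r_h=2(\dim Z_h-\dim Z_{h-L})$. By telescoping, $\sum_hr_h\le2Lk$.

Start with the set $P_H$ of all rows and work downward. Given $P_h$, which has size $2^{h+1}-1$, consider the subspace $\mathcal W=\{(u_i\cdot z)_{i\in P_h}:z\in Z_h\}$. Let $\tau_i$ be the diagonal entries of its orthogonal projector. Then $y_i^2\le\tau_i\|y\|_2^2$ for $y\in\mathcal W$. Moreover, for any $S\subseteq P_h$, the sum $\sum_{i\in S}\tau_i$ is at most the dimension of the restriction of $\mathcal W$ to $S$.

Let $R_h$ consist of $2^h$ rows with the smallest scores, let $\tau$ be the largest of these scores, and put $P_{h-1}=P_h\setminus R_h$. It suffices to show that $\tau\le r_h2^{-h}$.

At least $2^h$ scores are at least $\tau$, and at most $2^{h-1}$ scores exceed $2k2^{-h}$. So the set $S$ of rows with $\tau\le\tau_i\le2k2^{-h}$ has size at least $2^{h-1}$. If $i\in S$ and $z$ is one of the integer vectors defining $Z_{h-L}$, then
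$$(u_i\cdot z)^2\le2k2^{-h}\cdot2^p\beta\,2^{h-L}<1.$$
By integrality, $u_i\cdot z=0$. The restriction of $\mathcal W$ to $S$ therefore has dimension at most $r_h/2$, and so $2^{h-1}\tau\le r_h/2$. ■

**Splitting the loss.** Let $T=1/\epsilon$. The *levels* are $t=T,2T,4T,\dots$, ending with the first one that is at least $k$. Let $\omega_t$ be the piecewise linear tent that equals $1$ at $t$ and $0$ outside $(t/2,2t)$, except that $\omega_T=1$ on all of $[0,T]$. These functions sum to $1$ on $[0,k]$. Define
$$\psi_T(x,a)=\omega_T(x)|x-a|^p,\qquad\psi_t(x,a)=\omega_t(x)x^p\quad(t>T).$$
Only the lowest level depends on $a$. Also put $\rho_t=\epsilon t/4$, $\chi_T=0$, and $\chi_t(x)=t^p\,\mathbf 1[t/4\le x\le4t]$ for $t>T$.

For $x,y\in\{0,\dots,k\}$ and $a\in\{0,1\}$, we have
$$\sum_t\psi_t(x,a)=(1\pm O(\epsilon))|x-a|^p,\qquad\sum_t\chi_t(x)=O(|x-a|^p),\tag{3}$$
$$0\le\psi_t(x,a)\le(2t)^p,\qquad\sum_t\max_{x,a}\psi_t(x,a)=O(k^p),\tag{4}$$
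$$|\psi_t(x,a)-\psi_t(y,a)|\le O(\epsilon)\chi_t(x)\quad\text{whenever }|x-y|\le3\rho_t.\tag{5}$$
Properties (3) and (4) follow by summing geometric series and using $x^p=(1\pm O(\epsilon))|x-a|^p$ for $x\ge T$. For $t=T$, the hypothesis of (5) forces $x=y$. For $t>T$, (5) holds because $\psi_t$ is $O(t^{p-1})$-Lipschitz and supported in $[t/2,2t]$.

**The sketch.** Let $Q=\epsilon^{-p-2}\Lambda^3$. Consider a piece with $r_h>0$, and let $\alpha_{h,\ell}=\mathrm{avg}_{i\in R_h}U_{i,\ell}$. For every power of two $\lambda$ with $1\le\lambda\le\sqrt{r_h}$, draw a multiset $S_{h,\lambda}$ of $\lceil Qr_h\lambda^{p-2}\rceil$ uniform members of $R_h$. All draws are independent. We store:

1. the set $K_{h,\lambda}=\{\ell:\alpha_{h,\ell}\le8/(\epsilon\lambda)\}$;
2. for each $i\in S_{h,\lambda}$, the vector $u_i^\lambda$ obtained from $u_i$ by zeroing all coordinates outside $K_{h,\lambda}$;
3. for each $i\in S_{h,\lambda}$ with $\lambda\le T$, the position in $\mathcal L$ of row $i$ of $A$.

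We also store the weighted rows of $U$ and $A$ that Theorem 6 selects for $B=UV^*-A$.

Fix a column of $A$, with entries $a_i$. A candidate $v\in\{0,1\}^k$ has true cost $f(v)=\sum_i|u_i\cdot v-a_i|^p$. For a piece $h$ with $r_h>0$ and a level $t$, call a stored $\lambda$ *admissible* if $\lambda\le t$ and $v$ has at most $\rho_t$ ones outside $K_{h,\lambda}$. The value $\lambda=1$ is always admissible. Let $\lambda(h,t,v)$ be the largest admissible value. For $\lambda=\lambda(h,t,v)$,
$$|u_i^\lambda\cdot v-u_i\cdot v|\le\rho_t\qquad\text{for all }i\in R_h.\tag{6}$$
With this $\lambda$, define
$$f_{h,t}(v)=\sum_{i\in R_h}\psi_t(u_i\cdot v,a_i),\qquad\tilde f_{h,t}(v)=2^h\mathop{\mathrm{avg}}_{i\in S_{h,\lambda}}\psi_t(u_i^\lambda\cdot v,a_i).$$
When $r_h=0$, define $f_{h,t}$ in the same way and set $\tilde f_{h,t}=0$. Let
$$\tilde f(v)=\sum_{h,t}\tilde f_{h,t}(v),\qquad G(v)=\sum_iw_i(u_i\cdot v-a_i)^2.$$
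The estimated cost of $v$ is $\tilde f(v)+\epsilon G(v)$. It can be computed from the sketch, because $\tilde f_{h,t}$ uses $a_i$ only when $t=T$, and then $\lambda\le T$.

**Accuracy.** A union bound over all $2^k$ candidates would be too costly. We use the Gaussian perturbation argument from PAC-Bayesian margin bounds (Langford & Shawe-Taylor, 2002), in the following form.

**Lemma 8** *Let $S$ consist of $s$ independent uniform draws from a finite set $R$, and let $0<\delta<1$. Each statement below fails with probability at most $3\delta$, even conditioned on the value of any one draw.*

*(a) Fix measurable $\phi_i:\mathbb R^d\to[0,1]$ and $\sigma>0$. Let $\bar\phi_i(z)=\mathbf E_g\phi_i(z+g)$ for $g\sim N(0,\sigma^2I)$. Then for all $z$,*
$$\mathop{\mathrm{avg}}_{i\in S}\bar\phi_i(z)\ge(1-\epsilon)\mathop{\mathrm{avg}}_{i\in R}\bar\phi_i(z)-\frac{\|z\|_2^2/(2\sigma^2)+\ln(1/\delta)}{\epsilon s}.$$

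*(b) Fix numbers $\phi_i\in[0,1]$. Then $\mathrm{avg}_{i\in S}\,\phi_i\le(1+\epsilon)\,\mathrm{avg}_{i\in R}\,\phi_i+\ln(1/\delta)/(\epsilon s)$.*

**Proof:** Let $X\in[0,1]$ have mean $\mu$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbf Ee^{\epsilon((1-\epsilon)\mu-X)}\le1,\qquad\mathbf Ee^{\epsilon(X-(1+\epsilon)\mu)}\le1.$$
Both exponentials are always at most $3$. A product of independent copies of either one thus has expectation at most $3$, even if one factor is fixed. Markov's inequality gives (b).

For (a), let $\mu(y)=\mathrm{avg}_{i\in R}\phi_i(y)$ and $W(y)=\exp\big(\epsilon\sum_{i\in S}((1-\epsilon)\mu(y)-\phi_i(y))\big)$. By Fubini's theorem and Markov's inequality, $\mathbf E_gW(g)\le1/\delta$ except with probability $3\delta$. Assume this bound, and let $\nu$ be the ratio of the density of $z+g$ to that of $g$. By Jensen's inequality,
$$\mathbf E_g\ln\frac{W(z+g)}{\nu(z+g)}\le\ln\mathbf E_g\frac{W(z+g)}{\nu(z+g)}=\ln\mathbf E_gW(g)\le\ln\frac1\delta.$$
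Since $\mathbf E_g\ln\nu(z+g)=\|z\|_2^2/(2\sigma^2)$, this rearranges to (a). ■

Let $v^*$ be the column of $V^*$ corresponding to our fixed column of $A$. We compare cost differences rather than costs, treat terms that barely move separately, and allow a small probability of failure for each column. These three devices come from Musco et al. (2022) and Woodruff & Yasuda (2024).

**Lemma 9** *There are a failure event $\mathcal B$, a random variable $Y\ge0$, and a number $\zeta=O(\epsilon^2k^{-p})$ such that:*

*(a) $\tilde f(v^*)=O(Y)$ always, and $\mathbf EY=O(f(v^*))$;*

*(b) $\Pr[\mathcal B]\le\zeta$ and $\mathbf E[Y\mathbf 1_{\mathcal B}]\le\zeta\,\mathbf EY$;*

*(c) outside $\mathcal B$, every $v\in\{0,1\}^k$ satisfies*
$$f(v)-f(v^*)\le\tilde f(v)-\tilde f(v^*)+O(\epsilon)\big(f(v)+f(v^*)+Y\big).$$

**Proof:** Write $x_i^*=u_i\cdot v^*$, and let
$$Y=\sum_{h:\,r_h>0}\ \sum_t2^h\mathop{\mathrm{avg}}_{i\in S_{h,\lambda(h,t,v^*)}}\big(\psi_t(x_i^*,a_i)+\chi_t(x_i^*)\big).$$
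The values $\lambda(h,t,v^*)$ do not depend on the draws. So (a) follows from (3), (5), and (6).

*The failure event.* Put $\delta=(\epsilon/k)^{p+4}$. For real $x$, let $\psi_t^-(x,a)$ be the minimum of $\psi_t(y,a)$ over $y\in\{0,\dots,k\}$ with $|y-x|\le2\rho_t$. Let it be $0$ if there is no such $y$.

Regard $Z_h$, modulo the null space of $\|\cdot\|_{(h)}$, as a Euclidean space. By Lemma 7, each $u_i$ with $i\in R_h$ acts on it as a linear functional of norm at most $\sqrt{r_h}$. For every sample $S_{h,\lambda}$ and every level $t$, apply Lemma 8(a) on this space with
$$\phi_i(z)=\frac{\psi_t^-(x_i^*+u_i\cdot z,a_i)}{(2t)^p},\qquad\sigma^2=\frac{\rho_t^2}{2r_h\ln(2/\delta)}.$$
Also apply Lemma 8(b) to the numbers $\psi_t(u_i^\lambda\cdot v^*,a_i)/(2t)^p$.

Let $\mathcal B$ be the event that one of these $O(k\Lambda^3)$ applications fails. Even conditioned on any one draw, its probability is at most $\zeta=O(k\Lambda^3\delta)=O(\epsilon^2k^{-p})$. Since $Y$ is a sum of nonnegative terms, each depending on a single draw, (b) follows.

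For (c), fix $v$ and write $z=v-v^*$, $x_i=u_i\cdot v$, and $\Phi=f(v)+f(v^*)$. As $Uz$ is integral,
$$\|Uz\|_2^2\le\|Uz\|_p^p\le2^{p-1}\Phi.\tag{7}$$
Let
$$\mathrm{err}_{h,t}=\big(f_{h,t}(v)-f_{h,t}(v^*)\big)-\big(\tilde f_{h,t}(v)-\tilde f_{h,t}(v^*)\big).$$
By (3), it suffices to show that $\sum_{h,t}\mathrm{err}_{h,t}\le O(\epsilon)(\Phi+Y)$.

*Small pieces.* By (4), the pieces with $2^h<\Phi/\beta$ contribute $O(k^p\Phi/\beta)=O(\epsilon\Phi)$ in total.

For every other piece, (7) gives $z\in Z_h$. If $r_h=0$, then $x_i=x_i^*$ on $R_h$ and the error is zero. So fix such a piece with $r=r_h>0$, and put
$$F=\Phi/2^h\le\beta,\qquad\theta=\max\{1,F^{1/p}\},\qquad D=2^{p+1}F\theta^{2-p}.$$
By (7), $\|z\|_{(h)}^2\le2^{p-1}F$. By (7) and Hölder's inequality, $\|z\|_{(h)}^2\le8F^{2/p}$. Using the first bound when $F\le1$ and the second otherwise, we get $\|z\|_{(h)}^2\le D$.

We now use nonnegativity. We have
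$$\sum_\ell\alpha_{h,\ell}v_\ell=\mathop{\mathrm{avg}}_{i\in R_h}x_i\le1+F^{1/p}\le2\theta.$$
Thus $v$ has at most $\epsilon\lambda\theta/4$ ones outside $K_{h,\lambda}$. The same is true of $v^*$. Consequently,
$$\text{every stored }\lambda\le t/\theta\text{ is admissible for both }v\text{ and }v^*.\tag{8}$$

*Stable pairs.* Call $(h,t)$ stable if $rD\le\rho_t^2$. For such a pair, $v$ and $v^*$ use the same $\lambda$. This is immediate from (8) if $\theta=1$. If $\theta>1$, then $D=2^{p+1}\theta^2$, so $\sqrt r\le t/\theta$ and (8) covers every stored value.

Lemma 7 gives $|x_i-x_i^*|\le\rho_t$ on $R_h$. By (6), the integers $x_i$, $u_i^\lambda\cdot v$, and $u_i^\lambda\cdot v^*$ are all within $2\rho_t$ of $x_i^*$. Hence (5) gives
$$|\mathrm{err}_{h,t}|\le O(\epsilon)\Big(\sum_{i\in R_h}\chi_t(x_i^*)+2^h\mathop{\mathrm{avg}}_{i\in S_{h,\lambda}}\chi_t(x_i^*)\Big).$$
The stable pairs contribute $O(\epsilon)(f(v^*)+Y)$ in total.

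*Active pairs.* Call the remaining pairs, those with $rD>\rho_t^2$, active. Since $\rho_t\ge1/4$ and $r\le2k$, an active pair has $\Omega(1/k)\le F\le\beta$. So there are only $O(\Lambda^2)$ active pairs.

Since $D\le2^{p+1}\theta^2$, an active pair also has $t/\theta=O(\sqrt r/\epsilon)$. By (8), the value $\lambda$ used by either $v$ or $v^*$ satisfies
$$\lambda\ge\tfrac12\min\{t/\theta,\sqrt r\}=\Omega(\epsilon t/\theta).$$
For either value, the additive terms in Lemma 8, multiplied by $(2t)^p$, are at most
$$\frac{(2t)^p}{\epsilon Qr\lambda^{p-2}}\cdot\frac{2rD\ln(2/\delta)}{\rho_t^2}
=O\Big(\frac{\Lambda F}{\epsilon^3Q}\Big)\Big(\frac t{\lambda\theta}\Big)^{p-2}=O\Big(\frac{\epsilon F}{\Lambda^2}\Big).\tag{9}$$
Here we used $rD>\rho_t^2$ to absorb $\ln(1/\delta)$. Since $t\le2k/\epsilon$ and $F=\Omega(1/k)$, we also have $\delta(2t)^p=O(\epsilon F/\Lambda^2)$.

Let $\lambda=\lambda(h,t,v)$ and $i\in R_h$. By the choice of $\sigma$, we have $|u_i\cdot g|\le\rho_t$ with probability at least $1-\delta$. When this happens, the minimum defining $\psi_t^-(x_i+u_i\cdot g,a_i)$ includes $u_i^\lambda\cdot v$, by (6), and includes only integers within $3\rho_t$ of $x_i$. Using (4) and (5),
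$$\psi_t(u_i^\lambda\cdot v,a_i)+\delta(2t)^p\ \ge\ (2t)^p\bar\phi_i(z)\ \ge\ \psi_t(x_i,a_i)-O(\epsilon)\chi_t(x_i)-\delta(2t)^p.$$
Use the left inequality on the sample and the right one on $R_h$. Lemma 8(a) and (9) then give
$$\tilde f_{h,t}(v)\ge f_{h,t}(v)-O(\epsilon)\sum_{i\in R_h}\big(\psi_t(x_i,a_i)+\chi_t(x_i)\big)-O(\epsilon\Phi/\Lambda^2).$$
Likewise, Lemma 8(b) with (5), (6), and (9) gives
$$\tilde f_{h,t}(v^*)\le f_{h,t}(v^*)+O(\epsilon)\sum_{i\in R_h}\big(\psi_t(x_i^*,a_i)+\chi_t(x_i^*)\big)+O(\epsilon\Phi/\Lambda^2).$$
By (3), the $O(\Lambda^2)$ active pairs contribute at most $O(\epsilon\Phi)$. This proves (c). ■

Let $\hat v$ minimize $\tilde f+\epsilon G$. Then $\tilde f(\hat v)-\tilde f(v^*)\le\epsilon G(v^*)$. Outside $\mathcal B$, Lemma 9(c) therefore gives
$$f(\hat v)\le f(v^*)+O(\epsilon)\big(f(v^*)+G(v^*)+Y\big).$$
On $\mathcal B$ we use the safeguard. Since $\tilde f\ge0$, we have $G(\hat v)\le G(v^*)+O(Y/\epsilon)$. By Theorem 6, $\|U(\hat v-v^*)\|_2^2\le4(G(\hat v)+G(v^*))$. The entries of $U(\hat v-v^*)$ have magnitude at most $k$, so
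$$f(\hat v)\le2^{p-1}\big(f(v^*)+k^{p-2}\|U(\hat v-v^*)\|_2^2\big)=O(k^p/\epsilon)\big(f(v^*)+G(v^*)+Y\big).$$
Taking expectations and using Lemma 9(a) and (b),
$$\mathbf Ef(\hat v)\le f(v^*)+O(\epsilon)\big(f(v^*)+G(v^*)\big).$$
Summed over all columns, the terms $G(v^*)$ total $O(\|UV^*-A\|_F^2)=O(\|UV^*-A\|_p^p)$. The matrix $\hat V$ decoded from the sketch thus has expected excess cost $O(\epsilon)\|UV^*-A\|_p^p$. The excess is nonnegative, so by Markov's inequality $\hat V$ satisfies (1) with probability at least $3/4$.

**Length.** We write each $u_i^\lambda$ as a list of its ones. Their expected number is $\sum_{\ell\in K_{h,\lambda}}\alpha_{h,\ell}\le8k/(\epsilon\lambda)$. Since $\lambda\le\sqrt{2k}$, the expected length of all these lists, including delimiters, is
$$O(\Lambda)\sum_h\sum_\lambda Qr_h\lambda^{p-2}\frac{k}{\epsilon\lambda}
=O\big(Q\epsilon^{-1}\Lambda^3k^{2+\max\{0,(p-3)/2\}}\big)=O(k^\gamma\epsilon^{-p-3}\Lambda^6).$$
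With probability at least $3/4$, the length is at most four times its expectation. So some sketch is both short and accurate.

The sets $K_{h,\lambda}$ take $O(k^2\Lambda^2)$ bits. The samples with $\lambda\le T$ contain $O(Qk\Lambda T^{p-2})$ references to $\mathcal L$, which take $O(k^2\epsilon^{-2p}\Lambda^5)$ bits. There are at most $2^{H+1}=m\cdot\mathrm{poly}(k/\epsilon)$ choices for the set of pieces with $r_h>0$. By Fact 4, there are $2^{O(k^2\Lambda^2)}m$ choices for the safeguard. Enumerating all of these and applying Lemma 2 proves our main result.

**Theorem 10** *Fix a real $p>2$. Given $A\in\{0,1\}^{m\times n}$, $k$, and $\epsilon\in(0,1/2]$, one can find, with probability $0.9$, matrices $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$ with $\|UV-A\|_p^p\le(1+\epsilon)\mathrm{OPT}$, in time*
$$2^{O\left(k^{\max\{2,(p+1)/2\}}\,\epsilon^{-2p-1}\log^6(k/\epsilon)\right)}\,\mathrm{poly}(mn).$$

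## 5. A lower bound for BMF

Randomized ETH asserts that, for some $c>0$, no bounded-error algorithm solves 3SAT on $n$ variables in $O(2^{cn})$ time. Sparsification, the quasilinear PCP theorem, and degree reduction give the following standard consequence.

**Theorem 11 (Impagliazzo et al. (2001); Dinur (2007); Papadimitriou & Yannakakis (1991))** *Under randomized ETH, there are constants $b_0,D_0,\kappa>0$ with the following property. Consider 3CNF formulas with $M$ clauses in which each variable occurs at most $D_0$ times. No bounded-error algorithm running in $2^{M/\log^{b_0}M}\mathrm{poly}(M)$ time distinguishes satisfiable formulas (YES) from those in which every assignment falsifies at least $\kappa M$ clauses (NO).*

Fix $p\ge1$ and such a formula with $M$ large. Put $s=\lceil M^{1/(p+1)}\log^2M\rceil$.

We first pass to a graph problem. Each vertex has a family of *demands*, which are nonempty sets of its incident edges. Each vertex *selects* some of its incident edges. A *conflict* is an edge selected at both ends. We give the graph a block structure by routing, a technique familiar from PCP constructions (Polishchuk & Spielman, 1994).

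**Lemma 12** *In polynomial time one can construct a bipartite graph of bounded degree, with demands, whose vertices are partitioned into $N=O((M/s)\log M)$ blocks of size $O(s)$. Each block lies on one side, and only $O(N)$ pairs of blocks are joined by edges. Moreover:*

*(a) In the YES case, some selection has no conflicts and has each vertex select exactly one edge from each of its demands.*

*(b) In the NO case, if each vertex selects at least one edge from each of its demands, there are at least $\kappa M$ conflicts.*

**Proof:** Choose $d$ with $M/s\le2^d<2M/s$. Split the variables into $2^d$ groups of size $O(s)$, and do the same for the clauses. The occurrences form a bipartite multigraph of degree $O(s)$ on these groups. By König's theorem, it splits into $O(s)$ matchings.

The Beneš network has $2d+1$ layers of $2^d$ nodes and maximum degree four, with edges only between consecutive layers. Any matching from its first layer to its last can be routed, in polynomial time, on node-disjoint paths that visit each layer once (see Leighton, 1992). Place the variable groups at the first layer and the clause groups at the last, and route each matching.

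For each occurrence, join its variable to its clause by a path with one new vertex at every intermediate node of its route. A block consists of the vertices at one node. The parity of the layer determines its side.

A clause vertex or an intermediate vertex has one demand, consisting of all its edges. A variable vertex has a two-edge demand for each pair of a positive and a negative occurrence.

For (a), take a satisfying assignment. Each variable selects the edges of its false occurrences, and each clause selects the edge of one true occurrence. An intermediate vertex selects the edge toward the clause if its occurrence is false, and the edge toward the variable otherwise.

For (b), note that the occurrences a variable does not select all have the same sign. Assign the variable so that these are true. A falsified clause selects the edge of some occurrence. That occurrence is false, so its variable selects it too. Every vertex of this path then selects an edge of the path. A path has more vertices than edges, so it contains a conflict. Different clauses give edge-disjoint paths. ■

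**Placing the edges in a grid.** Color the vertices with $O(1)$ colors so that vertices with a common neighbor have different colors. A demand of a vertex is then described by a set of neighbor colors. The *type* of a vertex consists of its color and its family of such color sets. There are $O(1)$ types.

Let $s'=\Theta(s)$ bound the block size. Create $2s'$ *slots* for each type, each carrying the color of that type. There are $q=\Theta(s)$ slots in all. Independently in each block, choose a uniformly random type-preserving injection $\pi$ from its vertices to the slots.

A *cell* is an ordered pair of slots. An edge $xy$, with $x$ on the left, receives the cell $(\pi(x),\pi(y))$. By the coloring, the edges meeting any one block $i$ receive distinct cells. Let $E_i$ be the set of these cells.

For each slot $\alpha$ and each color set $\mathcal C$ in its type, define the *left test*
$$\Gamma=\{(\alpha,\alpha'):\alpha'\text{ has a color in }\mathcal C\}.$$
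If a vertex of the left block $i$ occupies $\alpha$, then $\Gamma\cap E_i$ is the set of cells of its corresponding demand. Otherwise $\Gamma\cap E_i$ is empty. Define *right tests* symmetrically. A left test and a right test share at most one cell.

**The matrix.** Each cell $\ell$ gives three coordinates $\ell,\ell',\ell''$, so $k=3q^2=\Theta(s^2)$. Write $e_\ell$ for a unit vector and $\mathbf 1_\Gamma=\sum_{\ell\in\Gamma}e_\ell$. The rows and columns of $A$ are listed below, with $\ell$ ranging over all cells. Heavy and light ones are labeled by vectors. Each is repeated the stated number of times, where $W=\lceil k^2M^p\rceil$.

| Kind | Copies | Rows | Columns |
|---|---|---|---|
| heavy | $W$ | $e_\ell+e_{\ell''}$; $e_{\ell'}$; $\mathbf 1_\Gamma$ for right tests | $e_\ell+e_{\ell'}$; $e_{\ell''}$; $\mathbf 1_\Gamma$ for left tests |
| light | $1$ | $e_{\ell''}$ | $e_{\ell'}$ |
| free | $k$ | one per left block | one per right block |

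Where a labeled row meets a labeled column, the entry is the inner product of the labels. This is always $0$ or $1$.

The free row $i$ has a $1$ in column $e_\ell+e_{\ell'}$ when $\ell\in E_i$, and in column $\mathbf 1_\Gamma$ when $\Gamma\cap E_i\ne\emptyset$. Symmetrically, the free column $j$ has a $1$ in row $e_\ell+e_{\ell''}$ when $\ell\in E_j$, and in row $\mathbf 1_\Gamma$ when $\Gamma\cap E_j\neq\emptyset$. All other entries are $0$. The matrix has size $\mathrm{poly}(M)$.

**The YES case.** Fix a selection as in Lemma 12(a), independently of $\pi$. Let $S_i\subseteq E_i$ be the cells of the edges selected by vertices of block $i$. Give each labeled row and column its label as its factor vector. Give the free row $i$ the vector
$$\sum_{\ell\in S_i}e_\ell+\sum_{\ell\in E_i\setminus S_i}e_{\ell'}.$$
Treat the free columns in the same way, with $\ell''$ in place of $\ell'$.

Errors occur only where a free row or column meets a light or free one. The cost is at most
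$$k^2N+k^2\sum_{i\text{ left},\ j\text{ right}}|S_i\cap S_j|^p.$$

We claim that $\mathbf E|S_i\cap S_j|^p=O(1)$. A common cell comes from an edge $xy$ selected in block $i$ and an edge $x'y'$ selected in block $j$, with $\pi(x)=\pi(x')$ and $\pi(y)=\pi(y')$. These edges differ because there are no conflicts. By the coloring, all four vertices are then distinct.

Let $D$ be the maximum degree. Each vertex lies in at most $D$ such quadruples. So if $|S_i\cap S_j|\ge4Dc$ for an integer $c$, then $c$ of the quadruples are disjoint. There are at most $(Ds')^{2c}/c!$ ways to choose $c$ pairs of edges. Reveal the slots of their $4c$ vertices one at a time. Each is uniform over at least $s'$ values, so all $2c$ equalities hold with probability at most $(s')^{-2c}$. Hence
$$\Pr\big[|S_i\cap S_j|\ge4Dc\big]\le D^{2c}/c!,$$
which proves the claim. By Markov's inequality, with probability $0.99$,
$$\mathrm{OPT}=O(k^2N^2).\tag{10}$$

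**The NO case.** Take an optimal solution. By optimizing first the rows and then the columns, we may assume that copies receive identical factor vectors. Suppose the cost is below $W$. Then every heavy row and heavy column is reproduced exactly.

For each cell $\ell$, mark the following three entries of $A$, all equal to $1$:

- entry $\ell$, in heavy row $e_\ell+e_{\ell''}$ and heavy column $e_\ell+e_{\ell'}$;
- entry $\ell'$, in heavy row $e_{\ell'}$ and light column $e_{\ell'}$;
- entry $\ell''$, in light row $e_{\ell''}$ and heavy column $e_{\ell''}$.

For any two marked entries, the row of one meets the column of the other in a zero that lies in a heavy row or column. This is clear for two entries of the same kind. For different kinds, and any cells $\ell_1,\ell_2$, use these zeros, each written as (row, column):
$$(e_{\ell_1}+e_{\ell_1''},\ e_{\ell_2'}),\qquad(e_{\ell_1'},\ e_{\ell_2''}),\qquad(e_{\ell_1''},\ e_{\ell_2}+e_{\ell_2'}).$$
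So none of the $k$ rank-one terms of $UV$ covers two marked entries. All $k$ marked entries must be covered, and we name each term after the one it covers.

Let $\Gamma$ be a left test. The column $\mathbf 1_\Gamma$ is zero in the row of every marked entry, except for the entries $\ell\in\Gamma$. Its factor vector is therefore supported in $\Gamma$. If $\ell\notin E_i$, the free row $i$ is zero in column $e_\ell+e_{\ell'}$, so its factor vector $u_i$ vanishes at $\ell$. It follows that $u_i$ has a one in $\Gamma\cap E_i$ whenever this set is nonempty. The symmetric statement holds for the vector $v_j$ of each free column.

Let each vertex select the incident edges at whose cells its block's vector has a one. Every demand is met, so there are at least $\kappa M$ conflicts. If $c_{ij}$ of them join blocks $i$ and $j$, then $u_i\cdot v_j\ge c_{ij}$. Only $O(N)$ pairs have $c_{ij}>0$. By convexity,
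$$\mathrm{OPT}\ge k^2\sum_{i,j}c_{ij}^p=\Omega(k^2M^p/N^{p-1}).\tag{11}$$
The final bound also holds if the cost is at least $W$.

The ratio between (11) and (10) is
$$\Omega\Big(\frac{M^p}{N^{p+1}}\Big)=\Omega\Big(\frac{s^{p+1}}{M\log^{p+1}M}\Big)=\Omega(\log^{p+1}M).$$
Any constant-factor approximation therefore distinguishes the two cases for large $M$. Finally, $k^{(p+1)/2}=\Theta(M\log^{2p+2}M)$ and $\log k=\Theta(\log M)$. Theorem 11 now gives the following, with $b=b_0+2p+3$.

**Theorem 13** *Assume randomized ETH and fix $p\ge1$. There is a constant $b$ such that, for every constant $C\ge1$, no algorithm finds a $C$-approximation to BMF with $\ell_p$ error, with probability $2/3$, in time*
$$2^{k^{(p+1)/2}/\log^bk}\,\mathrm{poly}(mn).$$

## 6. Conclusions

We gave a $(1+\epsilon)$-approximation for BMF for every fixed $p\ge1$, without increasing the rank. For $p\ge3$ and fixed $\epsilon$, its exponent $\tilde O(k^{(p+1)/2})$ is optimal up to logarithms under randomized ETH, even among constant-factor approximations. The saving over general $\ell_p$ sketches comes from nonnegativity, which lets us store most sampled rows only in part.

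Our bounds do not meet for $p<3$, and we have not optimized the logarithms or the dependence on $\epsilon$ for $p>2$. It would also be interesting to apply partial rows to other factorization problems with nonnegative factors.
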